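# Dataset Distillation for All First-Order Configurations at Once: A Log-Star Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled dataset should keep working when the optimizer, architecture or augmentation changes. Luo and Xu (2025) proposed that $k$ synthetic examples serving a family of configurations of entropy $\mathcal H$ incur an error of order $\sqrt{\mathcal H/k}$. We prove a different law for analytic networks whose first layer starts from known weights. For every dataset, in every dimension, one weighted set of $k$ synthetic examples reproduces the trajectories and test risks of all suitably bounded configurations with error $k^{-\Omega(\log^*k)}$, which is smaller than every power of $1/k$. The guarantee holds simultaneously over architectures, losses, schedules, momentum, weight decay and Adam-type updates. It needs no convexity and has no coverage term. The iterated logarithm is necessary: for logistic regression the minimax risk gap is $k^{-\Theta(\log^*k)}$. No finite order of smoothness can replace analyticity: for smooth hinge losses the minimax gap is $k^{-1/2+o(1)}$, which random sampling attains. As a consequence, matching trajectories is superpolynomially easier than matching distributions or matching gradients uniformly.

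## 1 Introduction

*Dataset distillation (DD)* replaces a training set by a few synthetic examples on which models can be trained to nearly the same effect (Wang et al., 2018). Most methods fit these examples by *gradient matching (GM)* (Zhao et al., 2021), *distribution matching (DM)* (Zhao and Bilen, 2023) or *trajectory matching (TM)* (Cazenavette et al., 2022). Distilling pays off when the result is reused, usually with a training recipe that the distiller has not seen.

Luo and Xu (2025) made this the central question and named it the *utility boundary*: how large must a distilled set be to serve a whole family of optimizers, architectures and augmentations? For contractive training they give a scaling law $1/\sqrt k$ and a coverage law $\sqrt{\mathcal H/k}$, each above an error floor. They argue that no algorithm does better and that GM, DM and TM are interchangeable. Their upper bounds are the rates of random sampling. Their lower bound (Theorem 5.2) treats an upper tail estimate as a necessary condition (Step D.4.4). It cannot hold as stated, since a budget as large as the dataset permits zero error. This leaves open how much synthesis can gain. Appendix A reviews related work.

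Our answer uses a constraint shared by all these configurations. The first layer of a network learns about new input directions only through gradients, and its gradients are weighted averages of the inputs. Suppose that all directions visited by all configurations lie in one ellipsoid. For analytic networks, we show that their gradients then lie in an ellipsoid whose axes decay faster. The visited directions are built from those gradients, so the argument can be repeated. Each round gains one power of decay and exponentiates the constant at most twice. A budget of $k$ examples pays for order $\log^*k$ rounds.

The contributions are as follows.

- *Coverage-free upper bound.* One distilled set of size $\varepsilon^{-O(1/\log^*(1/\varepsilon))}$ serves all regular configurations with error $\varepsilon$, whatever the input dimension and the size of the dataset (Theorem 3.1).
- *Log-star law.* This is optimal up to the constant in the exponent, already for logistic regression started at zero (Theorem 4.1).
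- *Utility boundary.* For piecewise polynomial losses of arbitrarily high finite smoothness, no distiller improves on random sampling by a power of $k$ (Theorem 4.2).
- *Separation of surrogates.* Distribution matching, uniform gradient matching and subset selection are all limited to polynomial rates (Proposition 5.1).

## 2 Preliminaries and Problem Setup

**Datasets.** Let $B$ be the Euclidean unit ball of $\mathbb R^d$. A *dataset* is a finitely supported probability measure $\mu$ on $B\times\mathcal Y$. A *distilled set of size $k$* is such a measure $S$ with at most $k$ atoms. Its inputs, labels and weights are free. We write $\odot$ for the coordinatewise product, and $\log^*k$ for the number of logarithms needed to bring $k$ to at most $1$.

**What is fixed in advance.** A single number $Q\ge4$ bounds all constants. The distiller knows three nonempty sets, each with at most $Q$ elements: the labels $\mathcal Y$, the initial directions $\mathcal W\subset QB$, and a set $\mathcal U$ of $d\times d$ matrices of operator norm at most $1$. The matrices represent flips, crops, shifts or patch extractors.

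**Training configurations.** A configuration $a$ has parameters $\theta=(W,u)$. The first layer $W$ has $d$ columns and at most $Q/|\mathcal U|$ rows. The vector $u$, of any dimension, holds all other parameters. The loss is
$$
\ell_a(\theta;x,y)=F_a\big(z(W,x),u,y\big),\qquad z(W,x)=(WUx)_{U\in\mathcal U}.
$$
Thus $F_a$ specifies the rest of the architecture, the loss function, and how augmented views are combined. Put $L_\nu(\theta)=\mathbb E_\nu\ell_a(\theta;x,y)$ for any distribution $\nu$ on $B\times\mathcal Y$.

The rows of $W_0$ lie in the absolutely convex hull of $\mathcal W$, and $u_0$ is arbitrary. Training on $\mu$ computes $g_t=\nabla L_\mu(\theta_t)$ and, for $t\le T$,
$$
\theta_t=c_t\theta_0-\sum_{i<t}h_{ti}\,m_i\odot(1+\kappa v_i)^{-1/2},\qquad
m_t=\sum_{i\le t}\alpha_{ti}g_i,\qquad v_t=\sum_{i\le t}\beta_{ti}\,g_i\odot g_i. \tag{1}
$$
The initialization, horizon and coefficients are part of $a$. We write $\theta_t^\mu$ and $\theta_t^S$ for the runs on $\mu$ and on $S$. The *total learning rate* is $\sum_i\max_t|h_{ti}|$.

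With $\kappa=0$, Eq. (1) contains the fixed-step first-order methods of Drori and Teboulle (2014). These include gradient descent with any schedule, heavy-ball and Nesterov momentum, and iterate averaging. It also allows weight decay. With $\kappa>0$ it contains Adam and AdamW, with the stabilizing constant placed under the square root.

**Definition 2.1 (Regularity).** A configuration is *$Q$-regular for $\mu$* if the following hold.

1. For all $t$, $|c_t|\le1$, $\sum_i|h_{ti}|\le Q$, $\sum_i|\alpha_{ti}|\le1$, $\beta_{ti}\ge0$ and $\sum_i\beta_{ti}\le1$. Also $0\le\kappa\le Q/2$.
2. For every iterate $\theta^\mu_t=(W_t,u_t)$ and label $y$, the map $z\mapsto\nabla_{(z,u)}F_a(z,u_t,y)$ extends holomorphically, with norm at most $Q$, to the union of the open polydiscs of radius $1/Q$ centred at the points $z(W_t,x)$, $x\in B$.
3. On the unit ball around every $\theta_t^\mu$, each $\nabla\ell_a(\cdot;x,y)$ with $(x,y)\in B\times\mathcal Y$ has norm at most $Q$ and is $Q$-Lipschitz.

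By compactness, any finite run with real-analytic $F_a$ satisfies conditions 2 and 3 for some $Q$. Examples are networks built from tanh, GELU, softplus and softmax attention. The value of $Q$ depends on $F_a$ and on the norms of the weights. It does not otherwise depend on $d$ or on the number of examples.

## 3 A Coverage-Free Bound Across Configurations

**Theorem 3.1 (One set for all regular configurations).** There is an absolute constant $C_0$ with the following property. Suppose
$$
r_k:=\tfrac14\big(\log^*k-\log^*Q\big)-C_0>0 .
$$
Then every dataset $\mu$, in every dimension, has a distilled set $S$ of size $k$ such that, for every configuration that is $Q$-regular for $\mu$ and every $t\le T$:

(i) $\|\nabla L_S(\theta_t^\mu)-\nabla L_\mu(\theta_t^\mu)\|\le k^{-r_k}$.

(ii) If the total learning rate is at most $Q$, then for every test distribution $\nu$,
$$
\|\theta_t^S-\theta_t^\mu\|\le k^{-r_k},\qquad |L_\nu(\theta_t^S)-L_\nu(\theta_t^\mu)|\le k^{-r_k}.
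$$

The proof is in Appendix B. Solving for $k$ gives the required budget.

**Corollary 3.2.** For fixed $Q$, a distilled set of size $\varepsilon^{-(4+o(1))/\log^*(1/\varepsilon)}=\varepsilon^{-o(1)}$ achieves error $\varepsilon$ in (i) and (ii).

**Remark 3.3 (The distiller).** The construction selects real examples, reweights them, and projects their inputs onto one common subspace. It uses only $\mu,Q,\mathcal W$ and $\mathcal U$. It trains no network and has no source configuration.

**Remark 3.4 (Unbounded horizons).** Gradient descent with step $\eta$ and weight decay $\lambda\in[1/Q,1/\eta]$ satisfies condition 1 for every $T$. Suppose such a run is regular and its update on $S$ is a $\rho$-contraction, as Luo and Xu assume. Then (i) gives $\|\theta_t^S-\theta_t^\mu\|\le\eta k^{-r_k}/(1-\rho)$ at all times.

## 4 Lower Bounds: Locating the Utility Boundary

Changing only the optimizer of a linear classifier is enough to force the iterated logarithm. Take $\mathcal Y=\{\pm1\}$ and $\ell(\theta;x,y)=\phi(y\langle\theta,x\rangle)$. Let $\mathcal A_0$ be the family of methods
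$$
\theta_0=0,\qquad\theta_t=-\sum_{i<t}h_{ti}g_i
$$
with total learning rate at most $1$. The minimax risk gap is
$$
\Delta_\phi(k)=\sup_{d,\mu}\ \inf_{S\text{ of size }k}\ \sup_{a\in\mathcal A_0}\big|L_\mu(\theta_T^S)-L_\mu(\theta_T^\mu)\big|.
$$

**Theorem 4.1 (Log-star law).** For the logistic loss $\phi(u)=\log(1+e^{-u})$, as $k\to\infty$,
$$
\Delta_\phi(k)=k^{-\Theta(\log^*k)}.
$$

Now consider the smooth hinge losses $\phi_s(u)=\int_u^\infty(1-v_+^s)_+\,dv$ of Rennie (2005). They are convex and piecewise polynomial. They are $s$ times continuously differentiable on $[-1,1]$, which contains every margin that $\mathcal A_0$ can produce.

**Theorem 4.2 (Finite smoothness).** For every odd $s\ge1$ there is a constant $C_s$ such that, for all large $k$,
$$
k^{-1/2}e^{-C_s(\log\log k)^2}\le\Delta_{\phi_s}(k)\le C_sk^{-1/2}.
$$
A random sample attains the upper bound in expectation.

Both theorems are proved in Appendix C.

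**Remark 4.3.** (i) The $1/\sqrt k$ law of Luo and Xu has the right exponent for smooth hinge losses. For the logistic loss, no fixed exponent is right. (ii) The hard datasets have dimension only $e^{O((\log\log k)^2)}$. The obstruction is the amount of information that optimizers can extract, rather than the rank of the synthetic inputs.

## 5 Separating the Categories of Dataset Distillation

Lemma 6.1 of Luo and Xu bounds the TM surrogate by the GM surrogate, and the GM surrogate by the DM surrogate. Small trajectory error does not, however, imply comparably small distribution or uniform gradient error.

**Proposition 5.1.** Let $\mu$ be uniform on $(e_1,+1),\dots,(e_{2k},+1)$ in $\mathbb R^{2k}$, and use the logistic loss. Every distilled set $S$ of size $k$ satisfies the following.

(i) The input marginals of $S$ and $\mu$ have Wasserstein-1 distance at least $1/3$. Their maximum mean discrepancy (MMD) for the kernel $\langle x,x'\rangle^2$ is at least $1/(2\sqrt k)$.

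(ii) $\sup_{\theta\in B}\|\nabla L_S(\theta)-\nabla L_\mu(\theta)\|\ge1/(10k)$.

(iii) If $S$ is a weighted subset of the data, then $\|\nabla L_S(0)-\nabla L_\mu(0)\|\ge1/(4\sqrt k)$.

The proof is in Appendix D. Together with Theorem 3.1, it gives the following comparison on one dataset.

| Objective | Best error with $k$ examples |
|---|---|
| DM, Wasserstein distance | $\Omega(1)$ |
| DM, quadratic-kernel MMD | $\Omega(k^{-1/2})$ |
| TM for one gradient step, by a weighted subset | $\Omega(k^{-1/2})$ |
| GM, uniformly over the parameter ball | $\Omega(k^{-1})$ |
| TM for all of $\mathcal A_0$, by synthetic data | $k^{-\Omega(\log^*k)}$ |

**Remark 5.2.** The supremum in (ii) is the matching discrepancy of Luo and Xu with feasible set $B$. An analysis that passes through it cannot find the law of Theorem 4.1. Part (ii) also shows that some restriction on the initialization is necessary. If any $\theta_0\in B$ is allowed, one unit gradient step already produces a parameter error of at least $1/(10k)$.

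## 6 Conclusion and Limitations

For analytic networks with a known first-layer initialization, a distilled set of size $\varepsilon^{-o(1)}$ covers every regular configuration at once. The optimal error has exponent of order $\log^*k$. Polynomial rates return when the initialization is unrestricted or the loss has only finite smoothness.

**Limitations.** These are asymptotic results, and we report no experiments. Theorem 3.1 is informative only when $k$ exceeds a constant-height tower of exponentials in $Q$, so it does not predict accuracy at practical budgets. It uses weighted examples and full-batch gradients, and it does not cover ReLU networks. We do not determine the constant in front of $\log^*k$. The lower bounds use general fixed-step methods, and narrower families of optimizers may allow faster rates.

## Appendix A: Related Work

**Theory of dataset distillation.** Wang et al. (2018) distinguish fixed from arbitrary initializations and give a dimension lower bound for the latter in linear regression. Proposition 5.1(ii) is a quantitative version of that argument. Izzo and Zou (2023), Maalouf et al. (2023) and Chen et al. (2024) recover the solutions of linear and kernel models. Gupta et al. (2025) preserve the losses of linear regressors. Kinoshita et al. (2026) analyze a specified training procedure for two-layer networks on multi-index tasks. Li et al. (2026) study whether distilled training maps compose.

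**Uniform compression.** Sampling gives dimension-free guarantees at rate $k^{-1/2}$ (Foster et al., 2018; Alishahi and Phillips, 2024). Discrepancy gives $\sqrt d/k$ for suitable analytic losses (Karnin and Liberty, 2019). Matching all low-degree moments, in the tradition of Carathéodory and Tchakaloff, gives superpolynomial rates in a fixed dimension (Wang et al., 2025). These rates deteriorate as $d$ grows.

**Sources of our techniques.** Cohen and DeVore (2015) show that holomorphic maps preserve the decay of Kolmogorov widths, with a loss of about one power. Lemma B.2 follows their strategy of localizing and then expanding in Taylor series. We use ellipsoids, for which no power is lost. Projecting onto a Krylov space and matching moments is classical for quadratic problems (Golub and Meurant, 2010), and our set of visited directions is a nonlinear analogue of that space. The lower bound borrows the zero-chain idea (Nesterov, 2004; Carmon et al., 2020). Its hierarchy of parities resembles the staircase functions of Abbe et al. (2022).

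**Relation to this paper.** The question and the three kinds of configuration change come from Luo and Xu (2025). To our knowledge, the self-improving ellipsoid argument, the dimension-free superpolynomial rate over all optimizers, and its matching lower bound are new.

## Appendix B: Proofs for the Coverage-Free Bound

Throughout, $0<p\le2$ and $Z\ge1$. For an operator $A$, let $\|A\|_p^p$ be the sum of the $p$-th powers of its singular values. Horn's singular value inequality and Hölder's inequality give
$$
\|GD\|_{p'}\le\|G\|_1\|D\|_p,\qquad 1/p'=1+1/p. \tag{2}
$$

Call $K\subset\mathbb R^d$ *$(p,Z)$-thin* if $K\subset\{Ac:\|c\|\le1\}$ for some operator $A$ from a real Hilbert space to $\mathbb R^d$ with $\|A\|_p^p\le Z$. Replacing $A$ by $(AA^*)^{1/2}$, we may take $A$ to be a positive semidefinite $d\times d$ matrix. Put
$$
E(p,Z)=\exp\big((QZ/p)^C\big),
$$
where the absolute constant $C\ge2$ may be enlarged finitely many times.

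### B.1 Technical lemmas

**Lemma B.1 (Operations on thin sets).** Let $K$ be $(p,Z)$-thin.

(a) Its absolutely convex hull and its images under linear contractions are $(p,Z)$-thin. For $\lambda\ge1$, $\lambda K$ is $(p,\lambda^2Z)$-thin.

(b) A union of $n$ sets that are $(p,Z)$-thin is $(p,n^2Z)$-thin.

(c) Let $D$ be an operator on a Hilbert space, and let $\Phi_1,\dots,\Phi_d$ be vectors of norm at most $1$ in that space. The set of vectors $(v_j\langle Dc,\Phi_j\rangle)_{j\le d}$ with $v\in K$ and $\|c\|\le1$ is $(p,Z\max\{1,\|D\|_p^p\})$-thin. In particular, $K\odot K$ is $(p,Z^2)$-thin.

*Proof.* Part (a) is immediate. For (b), use the operator $[A_1,\dots,A_n]$. It is $\operatorname{diag}(A_i)$ followed by a map of norm $\sqrt n$.

For (c), write $v=Ab$ with $\|b\|\le1$. Then
$$
v_j\langle Dc,\Phi_j\rangle=\langle(A\otimes D)(b\otimes c),\,e_j\otimes\Phi_j\rangle .
$$
The vectors $e_j\otimes\Phi_j$ are orthogonal and have norm at most $1$, so taking inner products with them is a contraction. Also $\|A\otimes D\|_p=\|A\|_p\|D\|_p$. The last claim is the case $D=A$, $\Phi_j=e_j$. ∎

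For $X\subset B$, let $\mathcal F(K,X)$ be the class of functions $f(x,y)=\varphi_y(Vx)$ on $X\times\mathcal Y$ with the following properties. The matrix $V$ has at most $Q$ rows, all in $K$. On the union of the open polydiscs of radius $1/Q$ centred in $VX$, each $\varphi_y$ is holomorphic, bounded by $1$, and real at real points.

**Lemma B.2 (Analytic functions preserve the exponent).** If $K$ is $(p,Z)$-thin, there are a Hilbert space, a positive semidefinite operator $D$ on it with $\|D\|_p^p\le E(p,Z)$, and a map $\Phi$ from $X\times\mathcal Y$ to its unit ball, such that every $f\in\mathcal F(K,X)$ equals $\langle Dc,\Phi(\cdot)\rangle$ for some $\|c\|\le1$.

*Proof.* **Step 1: Localization.** Let $K\subset AB$ with $A\succeq0$ and $\|A\|_p^p\le Z$. Put $\delta=1/(12Q^2)$, and let $P$ project onto the eigenvectors of $A$ with eigenvalue above $\delta$. Then $\operatorname{rank}P\le Z/\delta^2$ and $\|A\|\le Z^{1/p}$. By the volume bound for nets, $X$ splits into at most $(1+4Z^{1/p}/\delta)^{Z/\delta^2}$ cells, within each of which $\|AP(x-x')\|\le\delta$.

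Fix a cell, a point $x_0$ in it, and a label $y$. For $x$ in the cell, put
$$
\xi=\delta^{-1}AP(x-x_0)+(I-P)(x-x_0),\qquad A'=\delta P+A(I-P).
$$
Then $\|\xi\|\le3$, $\|A'\|\le\delta$ and $A(x-x_0)=A'\xi$.

**Step 2: Taylor expansion.** Write the rows of $V$ as $Ab_i$ with $\|b_i\|\le1$. The coordinates of $V(x-x_0)$ are $\langle b_i,A'\xi\rangle$, and they have modulus at most $3\delta<1/Q$.

Expand $\varphi_y$ around $Vx_0$. There are at most $Q^q$ monomials of degree $q$, and Cauchy's estimate bounds each coefficient by $Q^q$. Therefore
$$
f(x,y)=\sum_{q\ge0}\langle C_q,(A'\xi)^{\otimes q}\rangle
$$
for symmetric tensors $C_q$ of Euclidean norm at most $Q^{2q}$. On the direct sum of the symmetric tensor powers of $\mathbb R^d$, define
$$
c=\bigoplus_q2^{-\frac{q+1}2}Q^{-2q}C_q,\qquad
\Phi=\bigoplus_q2^{-\frac{q+1}2}(\xi/3)^{\otimes q},\qquad
D_0=2\bigoplus_q(6Q^2A')^{\otimes q}.
$$
Then $\|c\|\le1$, $\|\Phi\|\le1$ and $f=\langle D_0c,\Phi\rangle$ on the cell.

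**Step 3: Counting eigenvalues.** The eigenvalues $\lambda_i$ of $6Q^2A'$ are at most $1/2$, and $\sum_i\lambda_i^p\le36Q^4Z$. The eigenvalues of $D_0/2$ are the monomials in the $\lambda_i$, each occurring once. Since $1-2^{-p}\ge p/3$,
$$
\|D_0\|_p^p=2^p\prod_i(1-\lambda_i^p)^{-1}\le4\exp(108\,Q^4Z/p).
$$

Finally, take one copy of the space for each of the $M$ pairs of a cell and a label. Place $\Phi(x,y)$ in its own copy and set $D=\sqrt M\bigoplus D_0$. Concatenating the vectors $c$ and dividing by $\sqrt M$ gives the representation. Moreover $\|D\|_p^p\le M^2\|D_0\|_p^p\le E(p,Z)$. ∎

### B.2 The visited directions are thin for every exponent

From now on, $K$ is the set of all vectors $U^\top w$, where $U\in\mathcal U$ and $w$ is a row of $W_t$ at some time in the run on $\mu$ of some $Q$-regular configuration. Put
$$
\mathcal F=\mathcal F(K,B),\qquad \mathcal M=\{\mathbb E_\mu[f(x,y)\,x]:f\in\mathcal F\}.
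$$
By condition 2, at every such iterate and for every real unit vector $e$,
$$
(x,y)\mapsto Q^{-1}\big\langle e,\nabla_{(z,u)}F_a(z(W_t,x),u_t,y)\big\rangle\quad\text{belongs to }\mathcal F. \tag{3}
$$
The chain rule gives
$$
\text{row }i\text{ of }\nabla_W\ell_a=\sum_{U\in\mathcal U}\frac{\partial F_a}{\partial z_{i,U}}\,Ux. \tag{4}
$$

**Lemma B.3 (Averaging improves the exponent).** The set $\mathcal M$ is $(2,1)$-thin. If $K$ is $(p,Z)$-thin, then $\mathcal M$ is $(p',E(p,Z))$-thin, where $1/p'=1+1/p$.

*Proof.* The map $f\mapsto\mathbb E_\mu[fx]$ on $L^2(\mu)$ has squared Hilbert–Schmidt norm $\mathbb E_\mu\|x\|^2\le1$. Since $|f|\le1$ on $\mathcal F$, this proves the first claim.

For the second, Lemma B.2 gives $\mathbb E_\mu[fx]=GDc$ with $G=\mathbb E_\mu[x\,\Phi(x,y)^*]$. This is an average of rank-one operators of norm at most $1$, so $\|G\|_1\le1$. By Eq. (2), $\|GD\|_{p'}^{p'}\le E(p,Z)^{p'/p}\le E(p,Z)$. ∎

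**Lemma B.4 (Optimizers preserve the exponent).** If $\mathcal M$ is $(p,Z)$-thin, then $K$ is $(p,E(p,Z))$-thin.

*Proof.* All rows below are rows of the $W$-block. By Eqs. (3) and (4), the rows of all $g_t$ and $m_t$ lie in
$$
K_1=Q^2\operatorname{absconv}\bigcup_{U\in\mathcal U}U\mathcal M .
$$
By Lemma B.1, this set is $(p,Q^6Z)$-thin. Every row $v$ of every $v_t$ has nonnegative entries and lies in $K_2=\operatorname{absconv}(K_1\odot K_1)$, which is $(p,Q^{12}Z^2)$-thin.

Within distance $1/Q$ of the nonnegative real axis, $\operatorname{Re}(1+\kappa z)\ge1/2$. Hence $x\mapsto\frac12(1+\kappa\langle v,x\rangle)^{-1/2}$ belongs to $\mathcal F(K_2,\{e_1,\dots,e_d\})$. Lemma B.2 gives
$$
(1+\kappa v_j)^{-1/2}=2\langle Dc,\Phi_j\rangle,
$$
with $D$ and $\Phi_j$ independent of $v$ and $\kappa$. By Lemma B.1(c), the rows of all directions $m_t\odot(1+\kappa v_t)^{-1/2}$ lie in one set $K_3$ that is $(p,\exp((QZ/p)^{O(1)}))$-thin.

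The set $\mathcal W$ is $(p,Q^4)$-thin by Lemma B.1(b). By Eq. (1), every row of $W_t$ lies in $(1+Q)\operatorname{absconv}(\mathcal W\cup K_3)$. Applying the maps $U^\top$ and taking their union completes the proof. ∎

### B.3 From thin sets to distilled data

**Lemma B.5 (Select, reweight, project).** Let $K$ be $(p,Z)$-thin, let $m\ge1$, and put $\varepsilon=(E(p,Z)/(m+1))^{1/p}$. There is a distilled set $S$ of size $2m^2+m+1$ such that, for all $f\in\mathcal F$,
$$
|\mathbb E_Sf-\mathbb E_\mu f|\le2Q^2\varepsilon,\qquad\|\mathbb E_S[fx]-\mathbb E_\mu[fx]\|\le2Q^2\varepsilon .
$$

*Proof.* Take $A$, $D$ and $\Phi$ as in Lemma B.2. All eigenvalues of $A$ and $D$ after the first $m$ are at most $\varepsilon$. Let $f_1,\dots,f_m$ be the coordinates of $\Phi$ along the top $m$ eigenvectors of $D$. Every $f\in\mathcal F$ is uniformly within $\varepsilon$ of some $f^\circ$ in their span.

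Let $P$ project onto the span of the top $\min\{m,d\}$ eigenvectors of $A$ and the $m$ vectors $\mathbb E_\mu[f_ix]$. Its rank is at most $2m$. Carathéodory's theorem gives a probability measure $\mu'$ on at most $m(2m+1)+1$ atoms of $\mu$ that preserves the means of all $f_i$ and all $f_iPx$. Consequently
$$
\mathbb E_{\mu'}f^\circ=\mathbb E_\mu f^\circ,\qquad \mathbb E_{\mu'}[f^\circ Px]=P\,\mathbb E_\mu[f^\circ x]=\mathbb E_\mu[f^\circ x].
$$

Let $S$ be the image of $\mu'$ under $(x,y)\mapsto(Px,y)$. Every $v\in K$ satisfies $\|(I-P)v\|\le\varepsilon$. By Cauchy's estimate, the partial derivatives of $\varphi_y$ are at most $Q$ on the convex set $VB$. Hence $|f(Px,y)-f(x,y)|\le Q^2\varepsilon$. Replacing $f$ by $f^\circ$ under $\mu'$ and under $\mu$ costs a further $2\varepsilon$. ∎

### B.4 Proof of Theorem 3.1

**Step 1: Iteration.** Put $p_j=1/(j+\frac12)$, $Y_0=Q$ and $Y_{n+1}=\exp(Y_n^{3C})$. Since $Y_n\ge\max\{Q,n+1\}$, we have $E(p_j,Y_n)\le Y_{n+1}$ whenever $j\le n$. Alternating Lemmas B.3 and B.4 shows that, for every $j\ge0$,
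$$
\mathcal M\text{ is }(p_j,Y_{2j})\text{-thin},\qquad K\text{ is }(p_j,Y_{2j+1})\text{-thin}.
$$
The numbers $\tilde Y_n=6C\,Y_n^{3C}$ satisfy $\tilde Y_{n+1}\le e^{\tilde Y_n}$. Hence $\log^*Y_n\le n+\log^*Q+C_1$ for an absolute constant $C_1$.

**Step 2: Gradient error.** Choose
$$
j=\big\lfloor(\log^*k-\log^*Q-C_1-4)/2\big\rfloor,\qquad m=\lfloor\sqrt k/2\rfloor .
$$
For large $C_0$, the assumption $r_k>0$ forces $j\ge1$ and makes $k$ larger than any given absolute constant. We have $Y_{2j+2}\le\log k$ and $2m^2+m+1\le k$. Lemma B.5 therefore gives a set $S$ of size $k$ with
$$
\varepsilon\le(2\log k/\sqrt k)^j\le k^{1-j/2}.
$$
By Eqs. (3) and (4), the gradient error at any $\theta_t^\mu$ is at most $2Q^4\varepsilon$ in the $W$-block and $2Q^3\varepsilon$ in the $u$-block. In total it is at most $\gamma:=Q^5\varepsilon$. Since $Q^6e^{Q^5}\le Y_2\le k$,
$$
Qe^{Q^5}\gamma\le k^{2-j/2}\le k^{-r_k}\le1 \tag{5}
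$$
when $C_0$ is large enough. This proves (i).

**Step 3: Trajectories and risks.** Put $\eta_i=\max_t|h_{ti}|$ and $\delta_t=\max_{i\le t}\|\theta_i^S-\theta_i^\mu\|$. Then $\delta_0=0$. Assume inductively that $\delta_{t-1}\le1$.

For $i<t$, condition 3 shows that the gradients of the two runs up to time $i$ have norm at most $Q$ and differ by at most $\gamma+Q\delta_i$. The two values of $m_i$ differ by at most this amount, and those of $v_i$ by at most $2Q$ times it. On $[0,\infty)$, the function $(1+\kappa v)^{-1/2}$ is at most $1$ and is $Q/4$-Lipschitz. So the two update directions differ by at most $Q^3(\gamma+Q\delta_i)$, and
$$
\delta_t\le Q^3\sum_{i<t}\eta_i(\gamma+Q\delta_i).
$$
The discrete Grönwall inequality gives $\gamma+Q\delta_t\le\gamma e^{Q^5}$. By Eq. (5), $Q\delta_t\le k^{-r_k}$, which closes the induction. Finally, $L_\nu$ is $Q$-Lipschitz on the unit ball around $\theta_t^\mu$. This proves (ii). ∎

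## Appendix C: Proofs of Theorems 4.1 and 4.2

For each loss considered, $|\phi'|\le1$, $|\phi'(0)|\ge1/2$, and $\phi'$ is $\beta$-Lipschitz for some $\beta\ge1$. Constants in this appendix may depend on $\phi$. All runs of methods in $\mathcal A_0$ stay in $B$. Grönwall's inequality gives, for any two datasets $S,S'$,
$$
\|\theta_T^S-\theta_T^{S'}\|\le e^\beta\sup_{\theta\in B}\|\nabla L_S(\theta)-\nabla L_{S'}(\theta)\|. \tag{6}
$$
Replacing $(x,y)$ by $(yx,+1)$, we may assume that all labels are $+1$.

### C.1 Upper bounds

For the logistic loss, $|\phi'(z)|\le1$ on the strip $|\operatorname{Im}z|<\pi/2$. So every method in $\mathcal A_0$ is $4$-regular, with $\mathcal W=\{0\}$ and $\mathcal U=\{I\}$, and Theorem 3.1 applies.

For $\phi_s$, let $S$ consist of $k$ independent samples from $\mu$. The quantity $\phi'(\langle\theta,x\rangle)\langle v,x\rangle$, for $\theta,v\in B$, is a $(\beta+1)$-Lipschitz function of two linear forms. Maurer's (2016) vector-contraction inequality bounds its Rademacher complexity by $\sqrt2(\beta+1)$ times the sum of the complexities of the two linear classes. Each of these is at most $k^{-1/2}$. Symmetrization and Eq. (6) give an expected risk gap of $O(k^{-1/2})$.

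### C.2 Parity gadgets

For a set $H$ of $q+1\ge2$ coordinates, put $\lambda=(q+1)^{-1/2}$. For $\omega\in\{\pm1\}$, let $\mu_{H,\omega}$ be the law of $\lambda\sum_{j\in H}\sigma_je_j$, where the signs $\sigma_j$ are uniform subject to $\prod_j\sigma_j=\omega$. Its risk is $\bar\psi_H+\omega\psi_H$, where, with independent uniform signs,
$$
\bar\psi_H(\theta)=\mathbb E\,\phi\Big(\lambda\sum_{j\in H}\sigma_j\theta_j\Big),\qquad
\psi_H(\theta)=\mathbb E\Big[\prod_{j\in H}\sigma_j\cdot\phi\Big(\lambda\sum_{j\in H}\sigma_j\theta_j\Big)\Big].
$$
The first function is even, and the second is odd, in each coordinate of $H$. This gives three facts.

- **(P1)** If $\theta_j=0$, the gadget contributes to the $j$-th partial derivative only when $j\in H$ and $\theta$ is nonzero on all of $H\setminus\{j\}$.
- **(P2)** If $\theta$ vanishes on two coordinates of $H$, then $\nabla\psi_H(\theta)=0$.
- **(P3)** Suppose $j\in H$, $\theta_j=0$, and $\lambda\theta_i=b\zeta_i$ with $\zeta_i=\pm1$ for $i\in H\setminus\{j\}$. Then $\partial_j\bar\psi_H(\theta)=0$ and $\nabla\psi_H(\theta)=\lambda J_q(b)\big(\prod_i\zeta_i\big)e_j$, where
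$$
J_q(b)=\mathbb E\big[\sigma_1\cdots\sigma_q\,\phi'\big(b(\sigma_1+\dots+\sigma_q)\big)\big].
$$

**Lemma C.1.** Let $0<b\le1/q$. For the logistic loss and odd $q$, $|J_q(b)|\ge(b/6)^q$. For $\phi_s$ and even $q>s$, $|J_q(b)|\ge c_sb^s/\sqrt q$ with $c_s>0$. For both losses, $J_1(b)>0$ on $(0,1]$.

*Proof.* The number $J_q(b)$ is $q!\,b^q$ times the divided difference of $\phi'$ at the nodes $b(q-2i)$, $0\le i\le q$. In particular, it is unchanged when a polynomial of degree below $q$ is added to $\phi'$. The claim about $J_1$ follows from $\phi'(b)>\phi'(-b)$.

For the logistic loss,
$$
\phi'(u)=-\frac12+\sum_{\tau=\pi,3\pi,\dots}\Big(\frac1{u-\mathrm i\tau}+\frac1{u+\mathrm i\tau}\Big).
$$
The divided difference of $1/(u-c)$ at nodes $u_0,\dots,u_q$ is $(-1)^q/\prod_i(u_i-c)$. For odd $q$ our nodes come in opposite pairs, so all poles contribute with the same sign. Keeping only $\tau=\pi$ gives
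$$
|J_q(b)|\ge\frac{2\,q!\,b^q}{\prod_{l=1,3,\dots,q}(\pi^2+l^2b^2)}\ge\frac{2b^q}{11^{(q+1)/2}}\ge(b/6)^q .
$$

For odd $s$ and $|u|\le1$, we have $\phi_s'(u)=-1+(u^s+|u|^s)/2$. Let $P$ be the Taylor polynomial of the cosine of degree $s-1$. By scaling,
$$
\int_0^\infty\big(\cos(tu)-P(tu)\big)t^{-s-1}\,dt=a_s|u|^s .
$$
Here $a_s\ne0$, because $\cos-P$ has constant sign. Since $\mathbb E\big[\prod_j\sigma_j\cdot e^{\mathrm it\sum_j\sigma_j}\big]=(\mathrm i\sin t)^q$, for even $q>s$ we obtain
$$
|J_q(b)|=\frac{b^s}{2|a_s|}\int_0^\infty\frac{\sin^qt}{t^{s+1}}\,dt .
$$
The integrand is nonnegative, and $\sin^qt\ge1/2$ when $|t-\pi/2|\le q^{-1/2}$. ∎

### C.3 The hard datasets

The coordinates are arranged in levels of rapidly growing size. Each coordinate above the lowest level is unlocked by a parity of coordinates in the level below. The last level gives access to $N$ hidden signs.

**Level sizes.** Fix a large constant $N_*$. For an integer $M\ge N_*$, let
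$$
n=n(M)=\lceil\exp((\log\log M)^2)\rceil .
$$
Let $q=q(M)$ be the least integer that is at least $\log M/\log(n/\log M)$ and has the parity required in Lemma C.1. If $N_*$ is large, then $q\ge2$, and $q>s$ in the hinge case. Moreover,
$$
q\le\log M<n\le\sqrt M,\qquad\binom nq\ge\Big(\frac nq\Big)^q\ge M,\qquad(q+1)\log n\le\Big(1+\frac2{\log\log M}\Big)\log M. \tag{7}
$$

Given a large $k$, put $N=\lceil k\exp(2(\log\log k)^2)\rceil$. Apply $M\mapsto n(M)$ repeatedly, starting at $N$, until the value drops below $N_*$. This yields
$$
n_0<N_*\le n_1<\dots<n_h<n_{h+1}=N,\qquad n_i=n(n_{i+1}),\quad q_i=q(n_{i+1}),
$$
with $h\ge1$. The function $\Psi(M)=(\log M)^{1/3}$ satisfies $1<\Psi(n(M))\le\log\Psi(M)$, so $h\le\log^*N$. For large $N_*$ we also have $n_i\ge2^{i+3}$ and $\log\log n_{i+1}\ge2\log\log n_i$. Put $\lambda_i=(q_i+1)^{-1/2}$ and $w_i=2^{-i-2}$.

**The mixture.** Split the coordinates into blocks $V_0,\dots,V_h$ with $|V_i|=n_i$ and $V_0=\{1,\dots,n_0\}$. The dimension satisfies
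$$
d\le2n_h=O\big(e^{(\log\log k)^2}\big). \tag{8}
$$
For each $i\le h$, choose a family $\mathcal P_i$ of $n_{i+1}$ distinct $q_i$-subsets of $V_i$. For $i<h$, fix a bijection $\alpha\mapsto j_\alpha$ from $\mathcal P_i$ to $V_{i+1}$. For $\omega\in\{\pm1\}^{\mathcal P_h}$, the dataset $\mu_\omega$ puts

- mass $1/4$ at $e_1$;
- mass $1/(4(n_0-1))$ on each $\mu_{\{j,j+1\},+}$ with $1\le j<n_0$;
- mass $w_i/n_{i+1}$ on each $\mu_{\alpha\cup\{j_\alpha\},+}$ with $i<h$ and $\alpha\in\mathcal P_i$;
- mass $w_h/N$ on each $\mu_{\alpha\cup\{1\},\omega_\alpha}$ with $\alpha\in\mathcal P_h$;
- the remaining mass at $0$.

Its risk is
$$
L_\omega=\bar L+\frac{w_h}N\sum_{\alpha\in\mathcal P_h}\omega_\alpha\psi_{\alpha\cup\{1\}}, \tag{9}
$$
where $\bar L$ is the average of $L_\omega$ over $\omega$. The function $\bar L$ is $1$-Lipschitz and has a $\beta$-Lipschitz gradient. By (P1), $\nabla L_\omega(0)=\nabla\bar L(0)=\frac14\phi'(0)e_1$.

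### C.4 An optimizer that climbs the levels

A *program* is a finite fixed-step run from $0$, together with allowances $\eta_i\ge\max_t|h_{ti}|$ for its gradients $g_i$. It *reaches* every point $-\sum_ih_ig_i$ with $|h_i|\le\eta_i$. A reached point can be appended as the next iterate without increasing any existing allowance.

**Lemma C.2 (Extension).** Suppose a program reaches the ball of radius $r$ in a coordinate subspace $X$. Suppose points $\vartheta_1,\dots,\vartheta_M$ of that ball have gradients in $X+\gamma e_{j_1},\dots,X+\gamma e_{j_M}$ respectively, where the $j_l$ are distinct new coordinates and $0<|\gamma|\le1$. Then an extra total allowance of $r/2$ suffices to reach the ball of radius $r|\gamma|/(2M)$ in $X\oplus\operatorname{span}(e_{j_1},\dots,e_{j_M})$.

*Proof.* Append the $M$ points, and give each new gradient the allowance $r/(2M)$. Given a target in the new ball, use the new gradients to produce its new coordinates. Gradients have norm at most $1$, so this also produces a vector of norm at most $r/2$ in $X$. What remains to be produced lies in $X$ and has norm at most $r$. The old gradients supply it. ∎

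**Lemma C.3.** There is one program, independent of $\omega$ and with total allowance at most $1/2$, that on every $\mu_\omega$ sees the same gradients and reaches a ball $r_hB$ with $r_h\le1$. The number $J:=|J_{q_h}(r_h/n_h)|$ satisfies $J\ge N^{-O(\log^*N)}$ for the logistic loss and $J\ge n_h^{-O(1)}$ for $\phi_s$.

*Proof.* **Step 1: The lowest level.** Give the gradient at $0$ the allowance $1/4$. This reaches the ball of radius $1/32$ in $\operatorname{span}(e_1)$.

Suppose radius $r$ is reached in $\operatorname{span}(e_1,\dots,e_j)$, with $j<n_0$. By (P1) and (P3), the only new coordinate of the gradient at $re_j$ is $j+1$. Its value is $J_1(r/\sqrt2)/(4\sqrt2(n_0-1))\neq0$. Repeated use of Lemma C.2 reaches a ball of some radius $r_0$ on $V_0$. Since $n_0<N_*$, the radius $r_0$ is bounded below by a positive constant.

**Step 2: Higher levels.** Suppose radius $r_i$ is reached on $V_0\cup\dots\cup V_i$, with $i<h$. For $\alpha\in\mathcal P_i$, query the point $\frac{r_i}{\lambda_in_i}\mathbf 1_\alpha$, which has norm at most $r_i$.

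By (P1), only the gadget $\alpha\cup\{j_\alpha\}$ contributes a new coordinate to this gradient. Indeed, no other member of $\mathcal P_i$ is contained in $\alpha$, and every gadget from a later family has at least two zero coordinates. By (P3), the value of coordinate $j_\alpha$ is $w_i\lambda_iJ_{q_i}(r_i/n_i)/n_{i+1}$. Since $2/(w_i\lambda_i)\le n_i^2\le n_{i+1}$, Lemma C.2 reaches radius
$$
r_{i+1}:=r_i\,|J_{q_i}(r_i/n_i)|\,/\,n_{i+1}^3 \tag{10}
$$
on $V_0\cup\dots\cup V_{i+1}$.

Each extension at least halves the radius, so the total allowance is below $1/2$. Every queried point vanishes on $V_h$. By (P2) and Eq. (9), no gradient seen so far depends on $\omega$.

**Step 3: The radii.** Use Eq. (10) to define $r_{h+1}$ as well, and write $r_i=n_i^{-\chi_i}$.

For the logistic loss, Lemma C.1 gives $r_{i+1}\ge r_i^{q_i+1}n_i^{-2q_i}n_{i+1}^{-3}$. By Eq. (7),
$$
\chi_{i+1}\le\Big(1+\frac2{\log\log n_{i+1}}\Big)(\chi_i+2)+3 .
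$$
The product of the leading factors is bounded, because $\log\log n_i$ grows geometrically. Hence $\chi_{h+1}=O(h)$, and $J\ge r_{h+1}\ge N^{-O(\log^*N)}$.

For $\phi_s$ and large $N_*$, Lemma C.1 gives $r_{i+1}\ge(r_i/n_i)^{s+1}n_{i+1}^{-3}$. Therefore
$$
\chi_{i+1}\le(s+1)\frac{\log n_i}{\log n_{i+1}}(\chi_i+1)+3\le\frac{\chi_i}2+4 .
$$
So $\chi_h=O(1)$, and one more use of Lemma C.1 gives $J\ge n_h^{-O(1)}$. ∎

### C.5 Lower bounds

Put
$$
\eta=\frac{\lambda_hJ}{1024\,\beta},\qquad\Gamma=\frac{\eta\,w_h\lambda_hJ}{16\sqrt N}.
$$
Since $w_h\lambda_h^2\ge n_h^{-2}$, Lemma C.3 and Eq. (8) give $\Gamma\ge k^{-O(\log^*k)}$ for the logistic loss. For $\phi_s$ they give $\Gamma\ge k^{-1/2}e^{-O((\log\log k)^2)}$. It therefore suffices to prove $\Delta_\phi(k)\ge\Gamma/8$.

**Step 1: Reading the hidden signs.** For $\zeta\in\{\pm1\}^{V_h}$, define a method $a_\zeta$ as follows. It runs the program of Lemma C.3. It then forms the combination of gradients that, on every $\mu_\omega$, equals $\vartheta_\zeta=\frac{r_h}{\lambda_hn_h}\zeta\in r_hB$. Finally, it outputs $-\eta$ times the gradient at that iterate.

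The coefficients of $a_\zeta$ do not depend on $\omega$, and its total learning rate is at most $1/2+\eta\le1$. On any dataset, its output lies in $\eta B$. By (P3), its output on $\mu_\omega$ is
$$
\theta(\omega,\zeta)=-\eta\nabla\bar L(\vartheta_\zeta)\pm\frac{\eta\,w_h\lambda_hJ}N\Big(\sum_{\alpha\in\mathcal P_h}\omega_\alpha\zeta^\alpha\Big)e_1,\qquad\zeta^\alpha=\prod_{j\in\alpha}\zeta_j,
$$
where the sign $\pm$ is fixed.

Suppose $\omega$ and $\omega'$ differ in at least $N/4$ places. Parseval's identity gives a $\zeta$ with $|\sum_\alpha(\omega_\alpha-\omega'_\alpha)\zeta^\alpha|\ge\sqrt N$. On $\eta B$ we have $|\partial_1\bar L|\ge1/8-\beta\eta\ge1/16$. For this $\zeta$,
$$
|\bar L(\theta(\omega,\zeta))-\bar L(\theta(\omega',\zeta))|\ge\Gamma. \tag{11}
$$

**Step 2: Many datasets have nearly the same risk near the origin.** In the definition of $\psi_H$ we may replace $\phi$ by $\tilde\phi(u)=\phi(u)-\phi(0)-\phi'(0)u$. This function vanishes at $0$ and is $\beta\eta$-Lipschitz on $[-\eta,\eta]$. For any unit vectors $x_\alpha$ and uniformly random $\omega$, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives
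$$
\mathbb E_\omega\sup_{\theta\in\eta B}\Big|\sum_\alpha\omega_\alpha\tilde\phi(\langle\theta,x_\alpha\rangle)\Big|\le2\beta\eta^2\,\mathbb E_\omega\Big\|\sum_\alpha\omega_\alpha x_\alpha\Big\|\le2\beta\eta^2\sqrt N .
$$
Apply this conditionally on the gadget signs $\sigma$, whose products can be absorbed into the $\omega_\alpha$, and then average over $\sigma$. By Eq. (9) and Markov's inequality, at least half of all $\omega$ satisfy
$$
\sup_{\eta B}|L_\omega-\bar L|\le4w_h\beta\eta^2/\sqrt N=\Gamma/16. \tag{12}
$$
A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. A greedy choice therefore gives a set $\Omega$ of at least $e^{N/8}/2$ sign vectors that satisfy Eq. (12) and pairwise differ in at least $N/4$ places.

**Step 3: Counting distilled sets.** Put $\rho=\Gamma/(12\beta e^\beta)$. Divide the distilled sets of size $k$ into classes so that, within a class, corresponding weights differ by at most $\rho/k$ and corresponding inputs by at most $\rho$. This needs at most $(5k/\rho)^{k(d+1)}$ classes. Within a class, gradients differ by at most $3\beta\rho$ on $B$. By Eq. (6), the outputs of any method in $\mathcal A_0$ then differ by at most $\Gamma/4$.

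Suppose that every $\omega\in\Omega$ had a set $S_\omega$ of size $k$ with risk gap at most $\Gamma/8$ for all methods in $\mathcal A_0$. By Eq. (12), for every $\zeta$, the value of $\bar L$ at the output of $a_\zeta$ on $S_\omega$ is within $\Gamma/4$ of $\bar L(\theta(\omega,\zeta))$. Since $\bar L$ is $1$-Lipschitz, Eq. (11) shows that for distinct $\omega,\omega'\in\Omega$, some $a_\zeta$ has outputs on $S_\omega$ and $S_{\omega'}$ at distance at least $\Gamma/2$.

The sets $S_\omega$ thus lie in distinct classes, and
$$
N/8-\log2\le k(d+1)\log(5k/\rho)=O\big(k\,e^{(\log\log k)^2}\log k\,\log^*k\big).
$$
For large $k$ this contradicts $N\ge k\,e^{2(\log\log k)^2}$. Hence $\Delta_\phi(k)\ge\Gamma/8$, which proves both theorems. ∎

## Appendix D: Proof of Proposition 5.1

(i) The real inputs are at mutual distance $\sqrt2$. Each synthetic input is therefore at distance less than $1/\sqrt2$ from at most one of them. At least half of the mass must move a distance of at least $1/\sqrt2$, so the Wasserstein distance is at least $1/(2\sqrt2)>1/3$.

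The stated MMD is the Frobenius distance between the second-moment matrices. One of these is $I/(2k)$ and the other has rank at most $k$. Their distance is at least $\sqrt k/(2k)$.

(ii) Choose a unit vector $v$ orthogonal to all synthetic inputs. Then $\langle v,\nabla L_S(\pm v)\rangle=0$, whereas
$$
\langle v,\nabla L_\mu(v)-\nabla L_\mu(-v)\rangle=\frac1{2k}\sum_iv_i\tanh(v_i/2)\ge\frac{\tanh(1/2)}{2k}>\frac1{5k}.
$$
So the gradient error exceeds $1/(10k)$ at $v$ or at $-v$.

(iii) Every coordinate of $\nabla L_\mu(0)$ equals $-1/(4k)$, and at least $k$ coordinates of $\nabla L_S(0)$ vanish. The error is at least $\sqrt k/(4k)$. ∎
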